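# Sharp Coupling Limits for Tight-Tolerance Consensus of Linear Agents, and Fully Distributed Event-Triggered Protocols That Approach Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much coupling $N$ linear agents need to keep neighboring outputs within a prescribed tolerance under matched disturbances. The graph is undirected, the feedback gain is a fixed Riccati gain, and the cost is the time-averaged sum of the symmetric nonnegative edge weights. Let $S$ be $N$ times the spread constant of the graph, taken in the input dimension, and let $\omega$ be the ratio of the disturbance level to the tolerance. We design a fully distributed event-triggered protocol, with a positive minimum inter-event time, whose cost is at most $(1+\varepsilon)(S/2+\omega\sqrt S)$ on every connected graph. For tight tolerances, we prove a matching lower bound for all time-varying weights, even those chosen centrally with the disturbance known in advance. The value $S/2+\omega\sqrt S$ is asymptotically optimal as $\omega/\sqrt S\to\infty$ for general stabilizable agents. It is exactly optimal for $\omega\ge\sqrt S$ when the agents have one input, an odd number of unstable modes, and the minimum-energy gain. We also give an adaptive protocol with an explicit broadcast-rate bound, and we treat leader-follower networks, where $S$ is the sum of the squared distances to the leader.

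## I. Introduction

A consensus protocol spends two resources: the coupling applied along the links and the messages sent over them. Event-triggered protocols save messages by letting an agent broadcast only when its neighbors' copy of its state has become inaccurate [1], [2]. For general linear agents, their classical design needs the Laplacian spectrum, which no single agent knows.

Adaptive edge weights remove the need for spectral information [3], [4]. Cheng and Li [5] combined them with event-triggering and obtained protocols whose design is independent of the graph. Later works treat directed graphs [6] and positive minimum inter-event times [7]. Under continuous communication, graph-independent accuracy is provided by funnel coupling [8] and by scale-free adaptive protocols [9]. These results show that consensus is possible without global information. They leave open how the coupling spent compares with the coupling needed.

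For constant weights, the cheapest design is the solution of a semidefinite program [10], [11], and related programs can be solved by layers of distributed eigenvector estimators [12]. However, time-varying weights can synchronize networks on budgets at which all constant weights fail [13]. The proper benchmark for an adaptive protocol is therefore the best time-varying policy of a central designer. To our knowledge, this benchmark has not been determined.

In this paper, we determine it for tight tolerances, a fixed Riccati gain, and symmetric weights, and we show that a fully distributed protocol comes arbitrarily close to it. The answer is governed by the spread constant of Alon, Boppana, and Spencer [14] rather than by a Laplacian eigenvalue. With $\Phi(S)=S/2+\omega\sqrt S$, the contributions are as follows.

1. One event-triggered protocol, which knows neither the graph nor the disturbance level, costs at most $(1+\varepsilon)\Phi(S)$ on every connected graph (Theorem 1).
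2. The optimal cost of a central designer is asymptotic to $\Phi(S)$ as $\omega/\sqrt S\to\infty$, uniformly over graphs. It equals $\Phi(S)$ for all $\omega\ge\sqrt S$ for single-input agents with an odd number of unstable modes and the minimum-energy gain (Theorem 2 and Corollary 1).
3. A modification of the adaptive law of [5] has an explicit broadcast-rate bound. With the minimum-energy gain, it costs at most $1+\varepsilon$ times as much as the best constant weights (Theorems 3 and 4).
4. With a leader, $S$ is the sum of the squared distances to the leader. For one unstable mode and the minimum-energy gain, $\Phi(S)$ is then optimal for every $\omega\ge0$ (Theorem 5).

Section II formulates the problem. Sections III and IV treat leaderless and leader-follower networks. Section V gives examples, and Section VI concludes.

## II. Problem Statement and Motivations

Consider $N\ge2$ agents

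$$\dot x_i=Ax_i+B(u_i+w_i),\qquad i=1,\dots,N,\tag{1}$$

with states $x_i\in\mathbf R^n$, inputs $u_i\in\mathbf R^p$, and disturbances $w_i$. They communicate over a graph $\mathcal G$ with neighbor sets $\mathcal N_i$. The symbols $\sum_{ij}$ and $\max_{ij}$ run over the edges, each counted once. For node variables we write $z_{ij}=z_i-z_j$ and $\bar z=\frac1N\sum_iz_i$. Euclidean and induced norms are denoted by $|\cdot|$, and the root-mean-square value of a signal is defined by $\|z\|^2=\limsup_{T\to\infty}\frac1T\int_0^T|z|^2dt$.

Fix a rate $\nu\ge0$ and a matrix $Q\ge0$. Put $A_\nu=A+\nu I$ and consider

$$PA_\nu+A_\nu^TP-PBB^TP+Q=0.\tag{2}$$

**Assumption 1.** The graph $\mathcal G$ is undirected and connected. Equation (2) has a solution $P\ge0$ such that $F=A_\nu-BB^TP$ is Hurwitz and $PB$ has rank $p$.

Every stabilizable pair with $B$ of full column rank qualifies with $\nu=0$ and $Q=I$, the choice made in [5]. The choice $Q=0$ gives the *minimum-energy gain* (cf. [15]). It exists when $(A_\nu,B)$ is stabilizable and $A_\nu$ has no eigenvalue on the imaginary axis.

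Agent $i$ broadcasts at instants $0=t^i_0<t^i_1<\cdots$. As in [2], [5], let $\tilde x_i(t)=e^{A(t-t_k^i)}x_i(t_k^i)$ on $[t^i_k,t^i_{k+1})$ and

$$u_i=-B^TP\sum_{j\in\mathcal N_i}c_{ij}(t)(\tilde x_i-\tilde x_j),\qquad c_{ij}=c_{ji}\ge0.\tag{3}$$

We measure all signals in units of a tolerance $\mu e^{-\nu t}$, where $\mu>0$. With $\sigma=e^{\nu t}/\mu$, define

$$\xi_i=\sigma(x_i-\bar x),\quad y_i=B^TP\xi_i,\quad d_i=\sigma w_i,\quad \eta_i=\sigma B^TP(\tilde x_i-x_i),$$

and $\tilde y_{ij}=\sigma B^TP(\tilde x_i-\tilde x_j)=y_{ij}+\eta_i-\eta_j$. Agent $i$ can compute $\eta_i$ and $\tilde y_{ij}$ without continuous communication. The closed loop is

$$\dot\xi_i=A_\nu\xi_i+B(v_i+d_i-\bar d),\qquad v_i=-\sum_{j\in\mathcal N_i}c_{ij}\tilde y_{ij}.\tag{4}$$

Throughout, $d$ is measurable and bounded, with $\|d\|\le\omega$. The objective is that

$$\xi\text{ is bounded and }\big\|\max_{ij}|y_{ij}|\big\|\le1.\tag{5}$$

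For $\nu=0$, this is practical consensus under persistent disturbances. For $\nu>0$, it is exponential consensus at rate $\nu$ under disturbances that decay at that rate or are absent. The cost is

$$J=\limsup_{T\to\infty}\frac1T\int_0^T\sum_{ij}c_{ij}\,dt.$$

Consider a central designer who uses exact states ($\tilde x=x$) and knows the graph, the initial state, and the entire disturbance. Among all rules by which this designer can choose locally bounded measurable weights that achieve (5), let $J^*$ be the infimum of the worst-case cost over initial states and disturbances. Our aim is to find $J^*$ and to approach it with local information only.

The relevant graph constants are

$$S_k=\max\Big\{\sum_i|\phi_i|^2:\ \phi_i\in\mathbf R^k,\ \bar\phi=0,\ \max_{ij}|\phi_{ij}|\le1\Big\},$$

$$S_\infty=\min\Big\{\sum_{ij}\alpha_{ij}:\ \alpha_{ij}\ge0,\ \sum_{ij}\alpha_{ij}\phi_{ij}^2\ge|\phi|^2\text{ for all }\phi\in\mathbf R^N\text{ with }\bar\phi=0\Big\}.$$

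Here $S_1/N$ is the spread constant [14], and $S_\infty$ is the least total weight that gives algebraic connectivity one [10], [11]. By homogeneity,

$$|y|^2\le S_p\max_{ij}|y_{ij}|^2.\tag{6}$$

**Lemma 1.** $S_k\le S_\infty\le\sum_i\operatorname{dist}(i,1)^2$.

*Proof.* For the first inequality, apply the constraint defining $S_\infty$ to each coordinate of $\phi$. For the second, fix a shortest path $\pi_i$ from each node $i$ to node 1. If $\bar\phi=0$, then

$$|\phi|^2\le\sum_i(\phi_i-\phi_1)^2\le\sum_i\operatorname{dist}(i,1)\sum_{jl\in\pi_i}\phi_{jl}^2.$$

The coefficients on the right sum to $\sum_i\operatorname{dist}(i,1)^2$. ∎

Put $h=\frac12\operatorname{tr}(B^TPB)$, $r=\operatorname{rank}P$, and $A_c=A_\nu-\frac12BB^TP$.

**Lemma 2.** The subspace $\ker P$ is invariant under $A_\nu$, and $|B^TPe^{A_\nu t}B|\le2he^{ht}$ for $t\ge0$. If $Q=0$, the following also hold.

1. $A_\nu$ has exactly $r$ eigenvalues with positive real part (the *unstable modes*), and their sum is $h$.
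2. $A_\nu-\lambda BB^TP$ has an eigenvalue with positive real part for every $\lambda<\frac12$.
3. $A_c$ has an eigenvalue on the imaginary axis, and $A_c$ is singular if $r$ is odd.

*Proof.* If $Px=0$, then (2) gives $x^TQx=0$. Hence $Qx=0$ and $PA_\nu x=0$. The norm bound follows from $PA_\nu+A_\nu^TP\le PBB^TP\le2hP$ and $|P^{1/2}B|^2\le2h$.

Let $Q=0$, and give $\mathbf R^n/\ker P$ the inner product defined by $P$. On this quotient, $A_c$ is skew-adjoint by (2), which proves 3). There, $A_\nu-\lambda BB^TP$ has trace $(1-2\lambda)h$, which proves 2). Finally, $A_\nu$ equals $F$ on $\ker P$ and equals minus the adjoint of $F$ on the quotient, which proves 1). ∎

## III. Fully Distributed Event-Based Protocols for Leaderless Consensus

Two estimates are used repeatedly. By (2) and (4), the function $V=\frac12\sum_i\xi_i^TP\xi_i$ satisfies

$$\dot V\le\tfrac12|y|^2+d^Ty-\sum_{ij}c_{ij}\,y_{ij}^T\tilde y_{ij}.\tag{7}$$

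By variation of constants and Lemma 2, between broadcasts of agent $i$ we have

$$|\eta_i(t)|\le2he^{h(t-t_k^i)}\int_{t_k^i}^t|v_i+d_i|\,ds.\tag{8}$$

The letters $C$ and $C'$ denote constants independent of time.

**Lemma 3.** Consider a solution of (4) on $[0,T_*)$. Suppose that $U=V+U_0$, with $U_0\ge0$, satisfies $\dot U\le C-D(t)$, with $D\ge0$. Suppose also that on every finite subinterval, $\sup U_0$ and $\int(|y|+|v|)$ are bounded in terms of its length and any upper bound on $\int D$. Then $U$ and $\xi$ are bounded on $[0,T_*)$.

*Proof.* If $T_*<\infty$, integrating the inequality bounds $U$ and $\int D$, and the claim follows. Let $T_*=\infty$, and write (4) as

$$\dot\xi_i=F\xi_i+B(y_i+v_i+d_i-\bar d).$$

Since $F$ is Hurwitz and preserves $\ker P$, there is $H>0$ with $e^{F^TH}Pe^{FH}\le P/4$.

If $\int_t^{t+H}D\ge CH$, then $U(t+H)\le U(t)$. Otherwise, $U_0$ and the integral of the input norm are bounded on this window, so $U(t+H)\le\frac12U(t)+C'$. Hence $U$ is bounded. It follows that $\int D$, and therefore $\int(|y|+|v|)$, is uniformly bounded on all windows of length $H$. Since $F$ is Hurwitz, $\xi$ is bounded. ∎

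### A. An Event-Triggered Protocol with Barrier Weights

Choose $\theta\in(0,\frac12)$ and put

$$\ell=1-\theta,\qquad\rho=\frac1{(1-\theta)(1-2\theta)}.$$

Note that $\rho\to1$ as $\theta\to0$. Let $\tilde q_{ij}=|\tilde y_{ij}|^2-|\tilde y_{ij}(0)|^2(1-t)_+$, where the second term serves only to admit arbitrary initial states. The weights are

$$c_{ij}=\varphi(\tilde q_{ij}),\qquad\varphi(q)=\frac{(q-\ell^2)_+}{1-q}\quad(q<1).\tag{9}$$

With $\delta_{ij}=\min\{1,(1-\tilde q_{ij})_+\}$, the triggering function is

$$f_i=|\eta_i|-\frac\theta4\min_{j\in\mathcal N_i}\frac{\delta_{ij}^2}{1+|\tilde y_{ij}|}.\tag{10}$$

Agent $i$ broadcasts whenever $f_i\ge0$, including when a neighbor's broadcast causes this.

**Algorithm 1.** 1) Solve (2) for $P$. 2) Choose the tolerance $\mu$ and the slack $\theta$. 3) Apply (3) with (9) and (10).

**Remark 1.** The design involves neither $\mathcal G$, nor $N$, nor $\omega$. The barrier in (9) is borrowed from edge-wise funnel coupling [8]. The low cost comes from the dead zone: weight is spent only on edges close to the tolerance, where a unit of weight dissipates the most energy.

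**Theorem 1.** Suppose that Assumption 1 holds. Under Algorithm 1, the following hold for every initial state.

1. The solution exists for all $t\ge0$, and $\xi$ and the weights are bounded.
2. The inter-event times of every agent exceed a positive constant, which may depend on the graph, the initial state, and the disturbance.
3. $|y_{ij}(t)|<1$ on every edge for all $t\ge1$. In particular, (5) holds.
4. $J\le\rho\,\Phi(S_p)$, where $\Phi(S)=S/2+\omega\sqrt S$.

Statements 1), 3), and 4) also hold with exact states.

*Proof.* Initially $\tilde q_{ij}=0$ and $\eta_i=0$. Let $[0,T_*)$ be the maximal interval on which the solution exists, all $\delta_{ij}$ are positive, and events do not accumulate. Define $q_{ij}$ like $\tilde q_{ij}$, with $y_{ij}(t)$ in place of $\tilde y_{ij}(t)$.

We first bound the sampling errors. By (10),

$$|\eta_i|+|\eta_j|\le\frac{\theta\delta_{ij}^2}{2(1+|\tilde y_{ij}|)},\qquad\text{and hence}\qquad|q_{ij}-\tilde q_{ij}|\le\frac{\delta_{ij}^2}2.\tag{11}$$

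Thus $1-q_{ij}\ge\delta_{ij}/2>0$, so $y$ and $\tilde y$ are bounded. Resetting errors moves $\tilde y_{ij}$ by at most $|\eta_i|+|\eta_j|$. The same estimate therefore shows that the broadcasts at one instant can at most halve $\delta_{ij}$. In particular, no agent broadcasts twice at one instant.

Between $q_{ij}$ and $\tilde q_{ij}$, the slope of $\varphi$ is at most $4/\delta_{ij}^2$. Also, $\varphi(\tilde q_{ij})\le1/\delta_{ij}$. Therefore

$$|c_{ij}\tilde y_{ij}-\varphi(q_{ij})y_{ij}|\le1+2|y_{ij}|.\tag{12}$$

Next we bound $\xi$. If $c_{ij}>0$, then $|\tilde y_{ij}|>\ell$, so $y_{ij}^T\tilde y_{ij}\ge|\tilde y_{ij}|(|\tilde y_{ij}|-\theta)\ge1/\rho$. Substituting into (7) gives

$$\dot V\le\tfrac12|y|^2+|d||y|-\frac1\rho\sum_{ij}c_{ij}.\tag{13}$$

Since $y$ is bounded and $|v|\le C\sum_{ij}c_{ij}$, Lemma 3 with $U_0=0$ shows that $\xi$ is bounded.

To bound the weights, let

$$\Upsilon=\frac12\sum_{ij}\int_0^{q_{ij}}\varphi(q)\,dq,\qquad g_i=\sum_{j\in\mathcal N_i}\varphi(q_{ij})y_{ij}.$$

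Then $g$ is the gradient of $\Upsilon$ with respect to $y$, and

$$\ell^2\sum_{ij}\varphi(q_{ij})\le g^Ty\le C|g|.\tag{14}$$

By (4) and (12), $\dot y_i+B^TPBg_i$ is bounded. The explicit time dependence of $q_{ij}$ contributes at most $C\sum_{ij}\varphi(q_{ij})$ to $\dot\Upsilon$. Hence

$$\dot\Upsilon\le-\lambda_{\min}(B^TPB)|g|^2+C'|g|.$$

If $\Upsilon$ is large, some $q_{ij}$ is close to 1. Then $|g|$ is large by (14), and $\dot\Upsilon<0$. So $\Upsilon$ is bounded. Because $\int_0^1\varphi=\infty$, there is $\delta_0\in(0,1)$ with $q_{ij}\le1-\delta_0$, and (11) gives $\delta_{ij}\ge2\delta_0/3$.

Consequently, the weights and $v$ are bounded. The thresholds in (10) are bounded away from zero, also during simultaneous broadcasts. By (8), the inter-event times have a positive lower bound. If $T_*$ were finite, the solution could be continued beyond it. Hence $T_*=\infty$, which proves 1) and 2).

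For $t\ge1$ we have $|y_{ij}|^2=q_{ij}<1$, which is 3). By (6), $\|y\|^2\le S_p$, and averaging (13) gives 4). With exact states, the same argument applies with $\eta=0$. ∎

### B. Lower Bounds for Arbitrary Time-Varying Weights

We now allow in (4) any locally bounded measurable weights $c_{ij}=c_{ji}\ge0$ and signals $\tilde y_{ij}=-\tilde y_{ji}$. Some relation between $\tilde y$ and $y$ is needed, since otherwise the weights could be hidden in $\tilde y$. We assume that, for some $\beta\in(0,1]$,

$$\liminf_{T\to\infty}\frac1T\int_0^T\sum_{ij}c_{ij}(y_{ij}-\beta\tilde y_{ij})^T\tilde y_{ij}\,dt\ge0.\tag{15}$$

Exact states satisfy (15) with $\beta=1$. Algorithm 1 satisfies it with $\beta=1-\theta/\ell$.

**Theorem 2.** Suppose that Assumption 1 holds, and let $S=S_p$. In each case below, there is a constant or periodic disturbance with $\|d\|=\omega$ such that every solution satisfying (5) and (15), from any initial state, obeys the stated bound.

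1. For every $\varepsilon>0$ there is $L>0$, independent of the graph, such that $J\ge(1-\varepsilon)\beta\,\Phi(S)$ if $\omega\ge L\sqrt S$.
2. Let $Q=0$, $p=1$, and $\omega\ge\sqrt S$. Then $J\ge\beta\,\Phi(S)$ if $r$ is odd, and $J\ge\frac12\beta\,\Phi(S)$ if $r$ is even.

*Proof.* Suppose that we have a real trigonometric polynomial $\psi\ne0$ with $|\psi|\le1$, and bounded matrix functions $X$ and $Z$ such that

$$\dot X=-A_\nu^TX+PBZ,\qquad B^TX=\psi I_p.\tag{16}$$

They are constructed below. Let $\phi$ attain $S_p$, put $\Psi=\|\psi\|^2$ and $\lambda=\omega/\sqrt{\Psi S}$, and define

$$d_i=\lambda\psi\phi_i,\qquad z_i=\lambda Z\phi_i.$$

Then $\bar d=0$, $\|d\|=\omega$, and $|d_{ij}|\le\lambda$.

We may assume that $J<\infty$. Write $\langle\cdot\rangle$ for the limit of time averages along a sequence $T_k\to\infty$ on which the averages below converge. By (5) and (6), $\|y\|^2\le S$. So $m=\langle d^Ty\rangle$ satisfies $|m|\le m_0:=\omega\sqrt S$. From (7) and (15),

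$$\beta\Big\langle\sum_{ij}c_{ij}|\tilde y_{ij}|^2\Big\rangle\le\frac S2+m.\tag{17}$$

By (4) and (16), the bounded function $\lambda\sum_i(X\phi_i)^T\xi_i$ has derivative $z^Ty+d^Tv+|d|^2$. This derivative has zero average, so

$$\Big\langle\sum_{ij}c_{ij}d_{ij}^T\tilde y_{ij}\Big\rangle=\omega^2+\langle z^Ty\rangle.\tag{18}$$

Applying the Cauchy–Schwarz inequality to (18), and using (17) and $|d_{ij}|\le\lambda$, yields

$$J\Big(\frac S2+m\Big)\ge\frac{\beta\Psi S}{\omega^2}\big(\omega^2+\langle z^Ty\rangle\big)^2.\tag{19}$$

*Case 1).* The transfer matrix from $Z$ to $B^TX$ is $B^T(sI+A_\nu^T)^{-1}PB$. It is invertible for all large $|s|$, because $B^TPB>0$. Take for $\psi$ a Fejér mean of a zero-mean $\pm1$ square wave of sufficiently high frequency. Then $|\psi|\le1$, and we can arrange $\Psi\ge1-\varepsilon/2$. Solving (16) one harmonic at a time gives periodic $X$ and $Z$ that do not depend on the graph.

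Let $k=\sup|Z|/\sqrt\Psi$ and $\gamma=\sqrt S/\omega$. Then $|\langle z^Ty\rangle|\le k\gamma\omega^2$ and $S/2+m\le\Phi(S)$. For $k\gamma<1$, (19) gives

$$J\ge\beta\Psi\Big(\frac{1-k\gamma}{1+\gamma/2}\Big)^2\Phi(S).$$

This proves 1) for all sufficiently small $\gamma$.

*Case 2).* By Lemma 2, $-A_c^T$ has an eigenvector $\zeta$ with an eigenvalue $\mathrm i\varpi$, and we take $\varpi=0$ if $r$ is odd. If $B^T\zeta=0$, then $\zeta$ would be an eigenvector of $F^T$ with an eigenvalue on the imaginary axis, which is impossible. So we may normalize $B^T\zeta=1$.

Now (16) holds with $X=\operatorname{Re}(e^{\mathrm i\varpi t}\zeta)$, $\psi=\cos\varpi t$, and $Z=\psi/2$. Thus $z=d/2$. Moreover, $\Psi=1$ if $r$ is odd, and $\Psi\ge\frac12$ in any case. Expanding both sides verifies the identity

$$\frac S{\omega^2}\Big(\omega^2+\frac m2\Big)^2-\Phi(S)\Big(\frac S2+m\Big)=(m_0-m)\Big(m_0-\frac S2-\frac{S(m_0+m)}{4\omega^2}\Big).$$

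Both factors on the right are nonnegative, since $m\le m_0$ and $S\le m_0\le\omega^2$. Also $\omega^2+m/2>0$, so (19) forces $S/2+m>0$. Dividing (19) by this number gives $J\ge\beta\Psi\Phi(S)$. ∎

Taking $\beta=1$ in Theorem 2 and letting $\theta\to0$ in Theorem 1 gives the main result.

**Corollary 1.** Under Assumption 1, $J^*\le\Phi(S_p)$, and $J^*/\Phi(S_p)\to1$ as $\omega/\sqrt{S_p}\to\infty$, uniformly over connected graphs. If $Q=0$, $p=1$, $r$ is odd, and $\omega\ge\sqrt{S_1}$, then

$$J^*=\tfrac12S_1+\omega\sqrt{S_1},$$

and Algorithm 1 costs at most $\rho J^*$.

**Remark 2.** Testing conductances against a Lipschitz function is familiar from mass optimization under a fixed static load [16]. Here the test is combined with the adjoint system (16) and the energy balance (17).

**Remark 3.** The condition on $\omega$ cannot simply be dropped from Theorem 2. Take a triangle with $Q=0$, $r=1$, and no disturbance, so that $\dot y_i=2h(\frac12y_i+v_i)$. A central designer can steer the middle output to zero in finite time and then shrink the other two. After that, weight $\frac14$ on a single edge suffices, whereas $S_1/2=\frac13$.

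### C. An Adaptive Protocol with a Guaranteed Broadcast Rate

Theorem 1 gives no explicit bound on the number of broadcasts. To obtain one, we return to the adaptive law of [5]. Its leakage is proportional to the weight, so the mean-square disagreement on an edge grows with the weight that the edge needs. We use a constant leakage instead:

$$\dot c_{ij}=\begin{cases}\kappa s_{ij},&c_{ij}>0,\\ \kappa(s_{ij})_+,&c_{ij}=0,\end{cases}\qquad s_{ij}=|\tilde y_{ij}|^2-\ell^2,\qquad f_i=|\eta_i|-\frac\theta2.\tag{20}$$

Here $\kappa>0$ and $c_{ij}(0)=c_{ji}(0)\ge0$ are arbitrary. The law has the form of projected dual ascent [17], and the trigger is the time-dependent one of [1]. Let $R$ be the upper limit of the number of broadcasts in the network during $[0,T]$, divided by $T$.

**Theorem 3.** Suppose that Assumption 1 holds. Under (3) and (20), statements 1) and 2) of Theorem 1 hold. Moreover, $\|y_{ij}\|\le1$ on every edge, and

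$$J\le\rho\,\Phi(S_\infty),\qquad R\le hN+\frac{4h}\theta\big(2\ell J+\omega\sqrt N\big).$$

The edge-by-edge accuracy stated here is weaker than that in (5).

*Proof.* We have $|y_{ij}-\tilde y_{ij}|\le\theta$ and $|\tilde y_{ij}|\le\ell+s_{ij}/(2\ell)$. With $b=1-\theta/(2\ell)$, these give

$$|y_{ij}|^2\le1+s_{ij}/\ell,\qquad y_{ij}^T\tilde y_{ij}\ge1/\rho+bs_{ij}.\tag{21}$$

By (20), almost everywhere,

$$c_{ij}\dot c_{ij}=\kappa c_{ij}s_{ij},\qquad\kappa s_{ij}\le\dot c_{ij}\le\kappa|s_{ij}|.\tag{22}$$

Let $U=V+\frac b{2\kappa}\sum_{ij}(c_{ij}-a)^2$, where $ba=1+S_p/\ell$. Using (7), (21), (22), and $|y|^2\le S_p\sum_{ij}(1+s_{ij}/\ell)$, we obtain

$$\dot U\le|y|^2+\tfrac12|d|^2-\sum_{ij}\Big(\frac{c_{ij}}\rho+ba\,s_{ij}\Big)\le C-\sum_{ij}\Big(\frac{c_{ij}}\rho+|\tilde y_{ij}|^2\Big).$$

On any interval, a bound on the integral of the last sum bounds both the mean and the variation of each $c_{ij}$. It therefore bounds $\sup c_{ij}$ and $\int(|y|+|v|)$. By Lemma 3, $\xi$ and the weights are bounded. Then $v$ is bounded, so (8) gives a positive minimum inter-event time and global existence.

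By (22), the time average of $s_{ij}$ has nonpositive upper limit, and that of $c_{ij}s_{ij}$ tends to zero. Hence (21) gives $\|y_{ij}\|\le1$. With the weights $\alpha$ attaining $S_\infty$, we get $\|y\|^2\le\sum_{ij}\alpha_{ij}\|y_{ij}\|^2\le S_\infty$. Averaging (7) and using (21) yields $J\le\rho\Phi(S_\infty)$.

On a completed inter-event interval of length $\Delta$, (8) gives

$$\frac{4h}\theta\int|v_i+d_i|\,dt\ge e^{-h\Delta}\ge1-h\Delta.$$

Sum this over all intervals and agents. The bound on $R$ follows from $\sum_i|v_i|\le\sum_{ij}c_{ij}(2\ell+s_{ij}/\ell)$ and $\sum_i|d_i|\le\sqrt N|d|$. ∎

We next compare these bounds with standard designs that use the graph.

**Theorem 4.** Suppose that Assumption 1 holds with $Q=0$, and let the weights be constant.

1. Suppose that (3) uses exact states. If $\xi$ is bounded for $d=0$ and every initial state, then $J\ge S_\infty/2$. If (5) holds for every initial state and disturbance, then $J\ge\max\{\Phi(S_\infty),\,N\omega/\sqrt8\}$.
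2. Let $p=1$, $r=n$, and $d=0$. Suppose that a periodic protocol $u_i(t)=K\sum_jc_{ij}x_{ij}(k\tau)$, $t\in[k\tau,(k+1)\tau)$, with any gain $K$, keeps $\xi$ bounded for every initial state. Then protocol (20) with $\theta=\frac14$ has $R\le32N/\tau+17hN$.

*Proof.* Let $\mathcal L$ be the weighted Laplacian, with eigenvalues $0=\lambda_1\le\dots\le\lambda_N$. By the definition of $S_\infty$, we have $\sum_{ij}c_{ij}\ge\lambda_2S_\infty$.

*Part 1).* Boundedness and Lemma 2 give $\lambda_2\ge\frac12$, which proves the first claim. By Lemma 2, and because $F$ is Hurwitz, $\dot\chi=A_c\chi$ has a constant or periodic solution with $\|B^TP\chi\|=1$. For $\phi\in\mathbf R^N$ with $\bar\phi=0$, the functions $\xi_i=\phi_i\chi$ solve (4) under the disturbance $d_i=[(\mathcal L-\frac12I)\phi]_iB^TP\chi$. By (5) and homogeneity,

$$|(\mathcal L-\tfrac12I)\phi|\ge\omega\max_{ij}|\phi_{ij}|.$$

An eigenvector for $\lambda_2$ gives $\lambda_2\ge\frac12+\omega/\sqrt{S_\infty}$, so $J\ge\Phi(S_\infty)$. The centered indicator of node $i$ gives $\omega\le|\mathcal L\phi|\le\sqrt2\sum_{j}c_{ij}$. Summing over $i$ gives $J\ge N\omega/\sqrt8$.

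*Part 2).* We use a determinant argument as in [18]. The one-period map of the scaled mode with Laplacian eigenvalue $\lambda$ is a rank-one perturbation of $e^{A_\nu\tau}$. Its determinant is $e^{h\tau}(1-k_0\lambda)$ for some constant $k_0$. This has modulus at most one at $\lambda_2$ and at $\lambda_N$, so

$$\lambda_N/\lambda_2\le\coth(h\tau/2)\le1+2/(h\tau).\tag{23}$$

Since $2\lambda_2S_\infty\le\operatorname{tr}\mathcal L\le N\lambda_N$, we get $hS_\infty\le N(h/2+1/\tau)$. Theorem 3 with $\theta=\frac14$ gives $R\le hN+32hS_\infty$, and the claim follows. ∎

**Remark 4.** For $Q=0$, $\nu>0$, and no disturbances, protocol (20) thus achieves the prescribed rate at no more than $\rho$ times the cost of the best constant weights. It estimates no eigenvalue. For $p=1$, the bound for Algorithm 1 is smaller by the further factor $S_\infty/S_1$; see [19, Sec. 1.3] for what is known about this ratio.

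## IV. Fully Distributed Event-Based Protocols for Leader-Follower Consensus

Let agent 1 be a leader with $u_1=w_1=0$. It broadcasts only at $t=0$.

**Assumption 2.** The subgraph of the followers is undirected, and every follower can be reached from the leader. The matrix $P$ is as in Assumption 1.

Redefine $\xi_i=\sigma(x_i-x_1)$, count the leader's links among the edges, and put

$$S_{\rm L}=\sum_{i=2}^N\operatorname{dist}(i,1)^2.$$

**Theorem 5.** Suppose that Assumption 2 holds.

1. Theorems 1–3 and Corollary 1 hold with all graph constants replaced by $S_{\rm L}$.
2. Let $Q=0$ and $r=1$, and let $\omega\ge0$ be arbitrary. There is a constant disturbance with $\|d\|=\omega$ such that, with exact states and $y_i(0)>0$ for all followers, (5) implies $J\ge\Phi(S_{\rm L})$. Hence $J^*=\frac12S_{\rm L}+\omega\sqrt{S_{\rm L}}$.

The lower bounds remain valid if (5) is weakened to boundedness of $\xi$ and $\|y_{ij}\|\le1$ on every edge.

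*Proof. Part 1).* Now $y_1=\eta_1=0$, and (4) holds for the followers without the term $\bar d$. Estimates (7) and (8) are unchanged. The earlier proofs therefore apply with the constraint $\bar\phi=0$ replaced by $\phi_1=0$.

Under this constraint, the choice $\phi_i=\operatorname{dist}(i,1)$ and the proof of Lemma 1 give $S_{\rm L}\le S_p\le S_\infty\le S_{\rm L}$. The proof of Theorem 2 uses the tolerance only through $\|y\|^2\le S$. This now follows from the edge-by-edge condition, because $\|y_i\|\le\operatorname{dist}(i,1)$.

*Part 2).* Here $p=1$ and $\dot y_i=2h(\frac12y_i+v_i+d_i)$. Let $\phi_i=\operatorname{dist}(i,1)$ and $d_i=\lambda\phi_i$, where $\lambda=\omega/\sqrt{S_{\rm L}}$. While all follower outputs are positive, $\dot y_i\ge-2h\big(\sum_jc_{ij}\big)y_i$. Hence they remain positive for all time.

On every edge, the discrete Picone inequality holds:

$$(y_i-y_j)\Big(\frac{\phi_i^2}{y_i}-\frac{\phi_j^2}{y_j}\Big)\le(\phi_i-\phi_j)^2\le1.$$

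Between followers, it is the inequality of arithmetic and geometric means. On the leader's links, it holds with $\phi_1^2/y_1$ read as zero. Therefore

$$\frac1{2h}\frac d{dt}\sum_{i\ge2}\phi_i^2\ln y_i\ge\frac{S_{\rm L}}2-\sum_{ij}c_{ij}+\lambda\sum_{i\ge2}\frac{\phi_i^3}{y_i}.$$

The differentiated sum is bounded above, because $y$ is bounded. Since $\|y_i\|\le\phi_i$, Jensen's inequality shows that the time average of $1/y_i$ has lower limit at least $1/\phi_i$. Averaging gives $J\ge S_{\rm L}/2+\lambda S_{\rm L}=\Phi(S_{\rm L})$. The matching upper bound on $J^*$ comes from 1). ∎

**Remark 5.** A design independent of the network's scale need not produce weights independent of it. In the setting of Theorem 5, part 2), a chain of $N$ agents needs total weight at least $(N-1)N(2N-1)/12$, even without disturbances. No adaptive law with symmetric weights avoids this.

## V. Examples

All values below are calculated from the theorems. Consider the triple integrators of [5], with $\nu=\frac12$ and $Q=0$. Then

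$$P=\begin{bmatrix}1&2&1\\2&5&3\\1&3&3\end{bmatrix},\qquad B^TP=\begin{bmatrix}1&3&3\end{bmatrix},\qquad h=\tfrac32,\qquad r=3.$$

The exact formula of Corollary 1 therefore applies whenever $\omega\ge\sqrt{S_1}$.

*Complete graph with $N$ even.* Here $S_1=N/4$ and $S_\infty=(N-1)/2$. Without disturbances, Algorithm 1 costs at most $\rho N/8$, while constant weights need $(N-1)/4$. For $\omega\ge\sqrt N/2$, the optimum is $N/8+\omega\sqrt N/2$. By Theorem 4, constant weights then cost more by a factor of order at least $\sqrt N$.

*Two equal cliques joined by one edge.* Lemma 1 gives $S_\infty\le4N$. Without disturbances, protocol (20) with $\theta=\frac14$ uses at most $129h$ broadcasts per unit time and per agent on average, for every $N$. Constant weights with value $c$ on the bridge have $\lambda_2\le4c/N$ and $\lambda_N\ge2c$. By (23), every periodic protocol of Theorem 4 needs at least $h(N-2)/4$ broadcasts per unit time and per agent.

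*Sparse random graphs.* For a fixed mean degree greater than one, the giant component of the Erdős–Rényi graph has bounded spread constant with high probability [20]. If the disturbance level per agent is bounded, Algorithm 1 therefore uses a bounded average weight per agent as $N$ grows.

## VI. Conclusion

For tight tolerances, we have identified the least time-averaged coupling of an undirected linear network with a fixed Riccati gain. The formula is asymptotically exact for general stabilizable agents. It is exact for single-input agents with an odd number of unstable modes and the minimum-energy gain. In these regimes, a fully distributed event-triggered protocol comes arbitrarily close to a designer who knows both the graph and the future disturbance.

We have not determined the leaderless optimum for loose tolerances, and we do not claim that the broadcast rate in Theorem 3 is optimal. These two questions, and the case of asymmetric weights, remain open.
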